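# Dichotomy Spectrum Assignment for Linear Time-Varying Systems Without Observability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines where output injection can place the exponential dichotomy spectrum of a linear time-varying system. The coefficients are only assumed to be bounded and continuous on the half-line, and the bounded gain may depend on their entire time course. Unobservable modes are defined and counted by means of limit systems. The closed-loop spectrum can be confined to given disjoint open intervals, with given multiplicities, if and only if the intervals cover the unobservable spectrum and each multiplicity is at least the number of unobservable modes in its interval. The remaining modes can be assigned exactly. This yields a necessary and sufficient detectability condition and a formula for the part of the spectrum that no gain can remove. In contrast to the time-invariant case, that part can be strictly larger than the unobservable spectrum.

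## 1. Introduction

For time-invariant systems, the possibilities of observer design are completely understood: unobservable eigenvalues are fixed, and all others can be placed freely [11, 20]. This work establishes the corresponding theorem for systems

$$\dot x=A(t)x,\qquad y=C(t)x,\qquad t\ge0,\tag{1.1}$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$ and bounded continuous coefficients. The observer $\dot{\hat x}=A(t)\hat x+L(t)[y-C(t)\hat x]$ has the error dynamics

$$\dot e=[A(t)-L(t)C(t)]e.\tag{1.2}$$

A *gain* is a bounded continuous function $L:\mathbb R_{\ge0}\to\mathbb R^{n\times p}$. The real parts of the eigenvalues are replaced by the exponential dichotomy spectrum $\Sigma(A-LC)$, which describes the uniform growth and decay rates of (1.2). The goal is to decide, for an arbitrary pair $(A,C)$, where a gain can place this spectrum.

### 1.1. Related Work and Contribution

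Tranninger, Seeber, Steinberger, Horn and Pötzsche [19] use the dichotomy spectrum to derive a sufficient detectability condition and an observer that acts only on the unstable modes. Their condition is also necessary in the presence of an exponential dichotomy and a suitable initial basis [18], but not in general. They name the assignment of the spectrum as a direction for further research.

The known assignment theorems concern uniformly completely controllable or, dually, observable systems. Under this hypothesis, arbitrary decay rates can be achieved [13] and Lyapunov exponents can be placed [5, 15]. The dichotomy spectrum can be assigned in discrete time [9] and in continuous time [4], and [4] shows that the hypothesis is necessary for arbitrary assignability. Small displacements of the spectrum are treated in [2]. For detectability alone, window and spectral tests are available in discrete time [1, 16].

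These results do not say which spectra remain possible when uniform complete observability fails. In the time-invariant case, the Kalman decomposition answers this question. In the time-varying case, that decomposition need not exist, because modes can be invisible during arbitrarily long periods and visible in between. To the best of the author's knowledge, no assignment criterion is known for such systems.

This work introduces the *unobservable spectrum* $\Sigma_0$ and the *number $m(I)$ of unobservable modes* in an interval $I$. Both are invariant under output injection. The main result, Theorem 5.4, states that the spectrum can be confined to disjoint open intervals $I_i$, with multiplicities $n_i$ adding up to $n$, if and only if

$$\Sigma_0\subset\bigcup_i I_i\qquad\text{and}\qquad m(I_i)\le n_i\ \text{ for all } i.$$

For bounded intervals, Theorem 5.5 assigns the remaining $n-\sum_i m(I_i)$ modes exactly.

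The function $m$ is subadditive but not additive, since modes that are invisible at different times can share a dimension. This produces obstructions without a time-invariant counterpart. A rate can be unavoidable although no unobservable mode has that rate, and two spectral gaps can each be achievable but not simultaneously.

As in the assignment results above, the coefficients are assumed to be known in advance. The gain is not claimed to be causal, and its bound is obtained by compactness.

The proof builds on several established ideas: limit systems [3, 17], indefinite quadratic Lyapunov functions [7, 8], the second-difference form of Lewowicz [14], elimination under inertia constraints [12], and the QR reduction of [19]. The main new step is an interpolation between a form built from past outputs and one built from future outputs. It produces a Lyapunov form of constant inertia even though the number of invisible modes changes with time.

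Section 2 collects preliminaries and Section 3 introduces the unobservable spectrum. Section 4 constructs gains on finite windows. Section 5 proves the assignment theorems, Section 6 gives examples, and Section 7 concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $\bar a=\sup_t\|A(t)\|$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Its inertia is the number of its positive, negative and zero eigenvalues. The symbols $\succ$ and $\succeq$ denote the order of quadratic forms.

## 2. Preliminaries

### 2.1. Dichotomy Spectrum and Multiplicities

Let $\Phi(t,s)$ be the transition matrix of (1.1). The system has an *exponential dichotomy of index $r$* if there are projections $P(t)$ of rank $n-r$ with $P(t)\Phi(t,s)=\Phi(t,s)P(s)$, and constants $K,\alpha>0$, such that

$$\|\Phi(t,s)P(s)\|+\|\Phi(s,t)(I-P(t))\|\le Ke^{-\alpha(t-s)},\qquad t\ge s\ge0.$$

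The spectrum $\Sigma(A)$ is the set of all real $\gamma$ for which $A-\gamma I$ has no dichotomy. For $\gamma\notin\Sigma(A)$, let $r(\gamma)$ be the index, and put $r(-\infty)=n$ and $r(\infty)=0$. The *multiplicity* of an interval $(a,b)$ with endpoints outside the spectrum is $r(a)-r(b)$.

The following standard facts are used; see [8, 17], and [6] for (D2).

- **(D1)** The spectrum is a union of at most $n$ compact intervals in $[-\bar a,\bar a]$. Spectrum and multiplicities are unaffected by Lyapunov transformations and by changes on a bounded time interval. An interval has multiplicity zero if and only if it misses the spectrum. For $n=1$, the spectrum is the interval between the lower and upper Bohl exponents.
- **(D2)** A bounded block triangular system on the half-line has a dichotomy if and only if both diagonal blocks have one. In that case, the indices add.
- **(D3)** If $(a,b)$ has multiplicity $k$, there is a $k$-dimensional space of solutions on which the system has its spectrum in $(a,b)$. Any complement of the stable subspace for $a$ within the stable subspace for $b$ has this property.

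The next criterion is also classical [7, 8]. A short proof is given in the appendix.

**Lemma 2.1 (Lyapunov criterion).** *Let $F_j=\Phi((j+1)T,jT)$ with $T>0$. Suppose that $H_j$ is a bounded sequence of nonsingular symmetric matrices, each with exactly $r$ positive eigenvalues, and that*

$$F_j^\top H_{j+1}F_j-H_j\succeq\eta I$$

*for some $\eta>0$ and all large $j$. Then the system has a dichotomy of index $r$.*

### 2.2. Limit Systems

Put $\Gamma=C^\top C$. The output energy of a solution $x$ is

$$W_{[s,t]}(x)=\int_s^t x(\sigma)^\top\Gamma(\sigma)x(\sigma)\,d\sigma.$$

Extend $A$ and $\Gamma$ by zero to negative times. A *limit system* $\omega=(A_\omega,\Gamma_\omega)$ is a weak\* limit in $L^\infty(\mathbb R)$ of shifts $(A(t_k+\cdot),\Gamma(t_k+\cdot))$ with $t_k\to\infty$. The set $\Omega$ of limit systems is nonempty, compact, metrizable and invariant under all time shifts.

If uniformly bounded coefficients converge weak\*, then the transition matrices converge locally uniformly by the Arzelà–Ascoli theorem. Hence the output energies converge as well. Below, *passing to the limit* means selecting a subsequence along which the coefficients converge, together with the relevant initial values or subspaces of initial values. In this way, a dichotomy of (1.1) passes to a dichotomy on $\mathbb R$, with the same index, of every limit system.

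A solution of a limit system is *invisible* on an interval if its output energy there is zero. Equivalently, $\Gamma_\omega x=0$ almost everywhere on the interval.

## 3. The Unobservable Spectrum

### 3.1. Definition and Invariance

**Definition 3.1 (unobservable modes).** For $-\infty\le a\le b\le\infty$, let $N_\omega(a,b)$ be the space of solutions of $\omega\in\Omega$ that are invisible on $\mathbb R$ and satisfy

$$\sup_{t\le0}e^{-at}|x(t)|<\infty,\qquad \sup_{t\ge0}e^{-bt}|x(t)|<\infty.$$

The first condition is omitted if $a=-\infty$, and the second if $b=\infty$. The *number of unobservable modes* and the *unobservable spectrum* are

$$m(a,b)=\max_{\omega\in\Omega}\dim N_\omega(a,b),\qquad \Sigma_0=\{\gamma\in\mathbb R:\ m(\gamma,\gamma)>0\}.$$

For an interval $I$ with endpoints $a\le b$, write $m(I)=m(a,b)$.

The number $m(I)$ is nondecreasing in $I$. For a time-invariant system, $\Sigma_0$ consists of the real parts of the unobservable eigenvalues. If $a,b\notin\Sigma_0$, then $m(a,b)$ counts those with real part in $(a,b)$.

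**Lemma 3.2 (invariance).**

(i) *The pairs $(A,C)$ and $(A-LC,C)$ have the same function $m$ for every gain $L$.*

(ii) *It holds that $\Sigma_0\subset\Sigma(A)$. If $a<b$ lie outside $\Sigma(A)$, then $m(a,b)\le r(a)-r(b)$.*

*Proof.* (i) Let $\omega$ be a limit system along $t_k$. Along a subsequence, the shifts of $LC$ converge weak\* to some $\Delta$. If $x$ is invisible on $\mathbb R$, then $C(t_k+\cdot)x\to0$ in $L^2_{\rm loc}$, and hence $\Delta x=0$. Thus $x$ is an invisible solution of the limit system $(A_\omega-\Delta,\Gamma_\omega)$ of the closed loop. This gives one inequality. The other follows by using the gain $-L$.

(ii) For $\gamma\notin\Sigma(A)$, let $E^u_\gamma$ and $E^s_\gamma$ be the unstable and stable subspaces of $A_\omega-\gamma I$. Then $N_\omega(\gamma,\gamma)\subset E^u_\gamma\cap E^s_\gamma=\{0\}$. Moreover, $N_\omega(a,b)\subset E^u_a\cap E^s_b$. This intersection lies in $E^u_a$ and meets $E^u_b\subset E^u_a$ only in zero, so its dimension is at most $r(a)-r(b)$. ∎

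### 3.2. Counting Unobservable Modes

**Lemma 3.3 (window test).** *A number $\gamma$ lies outside $\Sigma_0$ if and only if there are $\tau,\kappa>0$ such that, for all large $t$, all solutions of $\dot x=(A-\gamma I)x$ satisfy*

$$|x(t-\tau)|^2+|x(t+\tau)|^2+\kappa W_{[t-\tau,t+\tau]}(x)\ge4|x(t)|^2.\tag{3.1}$$

*Proof.* Assume without loss of generality that $\gamma=0$, and let $0\notin\Sigma_0$. The first step is to find $\tau$ such that

$$|x(-\tau)|^2+|x(\tau)|^2>4|x(0)|^2\tag{3.2}$$

for every nonzero solution of a limit system that is invisible on $[-\tau,\tau]$.

Otherwise, there is a counterexample $x_k$ for each $\tau=k$. Let $|x_k|$ attain its maximum over $[-k,k]$ at $s_k$. If $k-|s_k|\to\infty$ along a subsequence, shift $s_k$ to the origin. If not, the maximum is at most a fixed multiple of $|x_k(0)|$, and no shift is needed. In both cases, normalizing at the origin and passing to the limit gives a nonzero bounded solution that is invisible on $\mathbb R$. This contradicts $0\notin\Sigma_0$.

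If (3.1) failed for this $\tau$ along sequences $\kappa\to\infty$ and $t\to\infty$, then normalizing $|x(t)|=1$ and passing to the limit would contradict (3.2).

Conversely, (3.1) passes to all limit systems. Along an invisible solution, the samples $\rho_k=|x(k\tau)|^2$ then satisfy $\rho_{k-1}+\rho_{k+1}\ge4\rho_k$. They form a convex sequence, and

$$\rho_k\ge\rho_{k-1}\ \Rightarrow\ \rho_{k+1}\ge3\rho_k,\qquad \rho_k\ge\rho_{k+1}\ \Rightarrow\ \rho_{k-1}\ge3\rho_k.\tag{3.3}$$

A nonzero solution that is invisible on $\mathbb R$ therefore grows exponentially in at least one time direction. ∎

Solutions that are invisible on a half-line are needed as well. Let $U_\omega(\gamma)$ be the space of solutions that are invisible on $(-\infty,0]$ and for which $e^{-\gamma t}x(t)$ is bounded there. Define $S_\omega(\gamma)$ in the same way on $[0,\infty)$. Put $U_\omega(\infty)=S_\omega(-\infty)=\{0\}$, and omit the boundedness condition for $U_\omega(-\infty)$ and $S_\omega(\infty)$.

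**Lemma 3.4 (counting).** *Let $a<b$ lie outside $\Sigma_0$, with infinite values allowed.*

(i) *For every $\omega\in\Omega$,*

$$\dim U_\omega(a)-\dim U_\omega(b)\le m(a,b),\qquad \dim S_\omega(b)-\dim S_\omega(a)\le m(a,b).$$

(ii) *If $c\in(a,b)\setminus\Sigma_0$, then $m(a,b)\le m(a,c)+m(c,b)$.*

(iii) *The set $\Sigma_0$ is compact, and $m(a,b)=0$ if and only if $(a,b)\cap\Sigma_0=\emptyset$.*

*Proof.* (i) Let $E$ be a complement of $U_\omega(b)$ in $U_\omega(a)$, and let $x\in E$ be nonzero. The two estimates below are omitted when the corresponding endpoint is infinite.

Apply (3.3) to $e^{-at}x(t)$, which is bounded on $(-\infty,0]$. Its samples must decrease in backward time, since otherwise they would grow geometrically.

Next, apply (3.3) to $e^{-bt}x(t)$, which is unbounded on $(-\infty,0]$. Its samples increase strictly in backward time at some step, and hence at all earlier times. Strict increase at a given step is an open condition. By compactness of the unit sphere of $E$, one step serves for all $x$.

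Consequently, there are $K$ and $t_*$ such that

$$K^{-1}e^{a(t-s)}|x(s)|\le|x(t)|\le Ke^{b(t-s)}|x(s)|,\qquad s\le t\le t_*,\quad x\in E.$$

Shift times tending to $-\infty$ to the origin and pass to the limit. This gives a limit system $\omega'$ and a space of dimension $\dim E$ whose solutions are invisible on $\mathbb R$ and obey these estimates for all $s\le t$. This space lies in $N_{\omega'}(a,b)$. The second inequality follows by reversing time.

(ii) The space $N_\omega(a,b)$ lies in $U_\omega(a)$. It meets $U_\omega(b)$ only in zero, because $b\notin\Sigma_0$. Hence its dimension is at most $\dim U_\omega(a)-\dim U_\omega(b)$. Now apply (i) to $(a,c)$ and to $(c,b)$.

(iii) If $\gamma\notin\Sigma_0$, the exponential growth in (3.3) shows that $m(\gamma-\varepsilon,\gamma+\varepsilon)=0$ for small $\varepsilon>0$. Thus $\Sigma_0$ is closed, and it is bounded by Lemma 3.2.

Suppose that $(a,b)$ misses $\Sigma_0$. Infinite endpoints can be replaced by finite ones of modulus greater than $\bar a$ without changing $m$. The interval then splits into finitely many pieces with $m=0$, and (ii) gives $m(a,b)=0$. The converse follows from the monotonicity of $m$. ∎

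### 3.3. Approximation by Gramians

Lemma 3.3 describes $\Sigma_0$ without reference to limit systems. The same is possible for $m$.

**Proposition 3.5 (Gramian formula).** *Let $a<b$ be finite and outside $\Sigma_0$, and define*

$$G_T(t)=\int_{-T}^{T}\Phi(t+s,t)^\top\Big[\frac{I}{(e^{as}+e^{bs})^2}+T\,\Gamma(t+s)\Big]\Phi(t+s,t)\,ds.$$

*For $1\le k\le n$, one has $m(a,b)\ge k$ if and only if*

$$\sup_{T>0}\ \liminf_{t\to\infty}\ \lambda_{n-k+1}(G_T(t))<\infty.$$

*Proof.* By (3.3), the solutions in $N_\omega(a,b)$ decay exponentially relative to $e^{as}+e^{bs}$ in both time directions. The limit of $G_T$ along the sequence defining $\omega$ is therefore bounded on this space, uniformly in $T$.

Conversely, suppose that the supremum is finite. Choose $T\to\infty$, times $t\ge2T$, and $k$-dimensional subspaces on which $G_T(t)$ is uniformly bounded. In the limit, the corresponding solutions are invisible on $\mathbb R$, and $|x(s)|/(e^{as}+e^{bs})$ is square integrable. Since the coefficients are bounded, this quotient is bounded. Hence the solutions lie in $N_\omega(a,b)$. ∎

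## 4. Gain Design on Finite Windows

All gains in this section have the form $L=MC^\top$. The closed-loop coefficient $A-M\Gamma$ then depends weak\* continuously on $(A,\Gamma)$ for each fixed $M$.

### 4.1. Two Algebraic Lemmas

**Lemma 4.1 (interpolation of inertia).** *Let $G^-\preceq G^+$ be symmetric with $\lambda_{r+1}(G^-)\le0\le\lambda_r(G^+)$. For every $\varepsilon>0$, there is a symmetric $H$ with*

$$G^--\varepsilon I\preceq H\preceq G^++\varepsilon I,\qquad \lambda_r(H)\ge\varepsilon,\qquad \lambda_{r+1}(H)\le-\varepsilon.$$

*Proof.* On the segment from $G^-$ to $G^+$, the sets $\{\lambda_{r+1}\le0\}$ and $\{\lambda_r\ge0\}$ are closed, nonempty and cover the segment. They therefore share a matrix $G$. In an orthonormal eigenbasis of $G$, add $\varepsilon$ to the first $r$ eigenvalues and subtract $\varepsilon$ from the others. ∎

Let $c_1,\dots,c_\nu\in\mathbb R^n$ be linearly independent, and let $N=\bigcap_i\ker c_i^\top$. A matrix is called *admissible* for this ordered family if it has the form

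$$g=(I+\ell_\nu c_\nu^\top)\cdots(I+\ell_1c_1^\top),\qquad 1+c_i^\top\ell_i>0.\tag{4.1}$$

The sign condition reflects the fact that transition matrices have positive determinant.

**Lemma 4.2 (admissible corrections).**

(i) *Let $H,H'$ be nonsingular and symmetric with the same inertia, and let $H'-H$ be positive definite on $N$. Then $g^\top H'g\succ H$ for some admissible $g$.*

(ii) *Let $H,H'$ be positive definite and agree as quadratic forms on $N$. Then $g^\top H'g=H$ for some admissible $g$.*

*Proof.* Both statements are trivial for $\nu=0$.

(i) First let $\nu=1$ and $c=c_1$. The quadratic form

$$q(x,x')=x'^\top H'x'-x^\top Hx$$

on $\mathbb R^{2n}$ has $n$ positive and $n$ negative eigenvalues. Denote its bilinear form by $\langle\cdot,\cdot\rangle$. It is positive definite on the $(n-1)$-dimensional space $D=\{(x,x):x\in N\}$. The $q$-orthogonal complement $Z$ of $D$ is therefore nondegenerate, with exactly one positive direction.

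The vectors $u=(-H^{-1}c,0)$ and $u'=(0,H'^{-1}c)$ satisfy

$$\langle u,(x,x')\rangle=c^\top x,\qquad \langle u',(x,x')\rangle=c^\top x'.$$

They lie in $Z$, are linearly independent, and satisfy $\langle u,u'\rangle=0$. A nondegenerate form with one positive direction cannot vanish on a plane. Hence $q(u)\ne0$ or $q(u')\ne0$.

Choose $z\in Z$ with $q(z)>0$ such that $\langle u,z\rangle$ and $\langle u',z\rangle$ are both nonzero. If their signs differ, apply the $q$-orthogonal reflection along one of $u,u'$ on which $q$ is nonzero. This preserves $q(z)$ and changes exactly one of the two signs. Thus $z=(v,v')$ can be chosen with $c^\top v'/c^\top v>0$.

The matrix $g=I+(v'-v)c^\top/(c^\top v)$ is then admissible. Its graph is $D\oplus\mathbb Rz$, on which $q$ is positive definite. This means that $g^\top H'g\succ H$.

Now let $\nu\ge2$, and let $r$ be the number of positive eigenvalues of $H$. For large $\kappa$,

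$$G^-:=H-\kappa c_1c_1^\top\ \prec\ G^+:=H'+\kappa\sum_{i\ge2}c_ic_i^\top,$$

and $\lambda_{r+1}(G^-)<0<\lambda_r(G^+)$. Apply Lemma 4.1 to $G^-+2\varepsilon I$ and $G^+-2\varepsilon I$ with small $\varepsilon$. This gives a matrix $H''$ with the inertia of $H$ and $G^-\prec H''\prec G^+$.

The case $\nu=1$ yields $g_1$ with $g_1^\top H''g_1\succ H$. Induction yields $\tilde g$, admissible for $c_2,\dots,c_\nu$, with $\tilde g^\top H'\tilde g\succ H''$. Take $g=\tilde gg_1$.

(ii) Apply induction to the restrictions of $H,H',c_2,\dots,c_\nu$ to $K=\ker c_1^\top$, and extend the resulting factors to $\mathbb R^n$ by formula (4.1). Their product $\tilde g$ has the property that $H''=\tilde g^\top H'\tilde g$ agrees with $H$ on $K$. Let $g_1$ fix $K$ pointwise and map an $H$-unit normal of $K$ to the $H''$-unit normal on the same side of $K$. Then $g_1$ is admissible for $c_1$, and $g_1^\top H''g_1=H$. Take $g=\tilde gg_1$. ∎

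### 4.2. Realization by Bounded Gains

**Lemma 4.3 (realization).** *Let $A$ and $\Gamma\succeq0$ be bounded and measurable on $[0,T]$. Let $N$ be the space of initial values of solutions that are invisible on $[0,T]$. There is an ordered basis of $N^\perp$ with the following property. For every admissible $g$, the matrix $\Phi(T,0)g$ is a limit of transition matrices over $[0,T]$ of systems $\dot x=(A-M\Gamma)x$, with $M$ continuous and $M(0)=M(T)=0$.*

*Proof.* With $\Phi=\Phi(t,0)$, the substitution $x=\Phi z$ gives $\dot z=-\tilde M\tilde\Gamma z$, where $\tilde\Gamma=\Phi^\top\Gamma\Phi$ and $\tilde M=\Phi^{-1}M\Phi^{-\top}$.

The ranges of $\tilde\Gamma(t)$ at its Lebesgue points in $(0,T)$ span $N^\perp$. Choose Lebesgue points $t_1\le\dots\le t_\nu$ and vectors $v_i$ such that the vectors $c_i=\tilde\Gamma(t_i)v_i$ form a basis of $N^\perp$.

Since $1+c_i^\top\ell_i>0$, each factor in (4.1) equals $\exp(\ell_i'c_i^\top)$ for a multiple $\ell_i'$ of $\ell_i$. Put

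$$\tilde M(t)=-\sum_i\phi_i(t)\,\ell_i'v_i^\top.$$

Here $\phi_i\ge0$ is continuous, has integral one and height $O(1/h)$, and is supported in $(t_i+(i-1)h,\,t_i+ih)$. For small $h$, these supports are disjoint and ordered. The Lebesgue point property gives

$$\int\phi_i(t)\,\|\tilde\Gamma(t)-\tilde\Gamma(t_i)\|\,dt\to0\qquad(h\to0).$$

By Gronwall's inequality, the transition matrix of the $z$-system tends to $g$. ∎

The gains in Lemma 4.3 may be large. Only strict inequalities have to be realized, however, so finitely many functions $M$ suffice for the whole half-line. For a window length $T$, let $\Phi_j$ and $F_j$ be the open-loop and closed-loop transition matrices over $[jT,(j+1)T]$. Let $W_j$ be the matrix of the output energy on this window.

**Proposition 4.4 (uniform window design).**

(i) *Let $H_j$ be bounded symmetric matrices with bounded inverses and a common inertia. Suppose that, for some $\varepsilon,\kappa>0$ and all large $j$,*

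$$\Phi_j^\top H_{j+1}\Phi_j-H_j+\kappa W_j\succeq\varepsilon I.\tag{4.2}$$

*Then some gain achieves $F_j^\top H_{j+1}F_j-H_j\succeq\eta I$ for some $\eta>0$ and all large $j$.*

(ii) *Let $0<\alpha<\beta$. Suppose that $\alpha|x(0)|<|x(T)|<\beta|x(0)|$ for every nonzero solution of a limit system that is invisible on $[0,T]$. Then, for some gain, the singular values of $F_j$ lie in a fixed compact subset of $(\alpha,\beta)$ for all large $j$.*

*Proof.* (i) Consider the data $(A(jT+\cdot),\Gamma(jT+\cdot),H_j,H_{j+1})$ on $[0,T]$. Their accumulation points form a compact set. Let $(A_\omega,\Gamma_\omega,H_-,H_+)$ be one of them, with transition matrix $\Phi$ over $[0,T]$.

By (4.2), the pair $H=H_-$, $H'=\Phi^\top H_+\Phi$ satisfies the hypotheses of Lemma 4.2(i). Lemma 4.3 then provides a function $M$ whose closed-loop transition matrix $F$ satisfies $F^\top H_+F\succ H_-$. The same $M$ works, with a fixed positive margin, on an open neighborhood of this datum.

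Finitely many such neighborhoods cover the accumulation points, and hence contain the data for all large $j$. On each of these windows, put $L(jT+t)=M(t)C(jT+t)^\top$ with a suitable $M$ from the finite list. Put $L=0$ on the earlier windows. The resulting gain is bounded and continuous.

(ii) For a limit system, put $H'=\Phi^\top\Phi$. Let $H$ be block diagonal with respect to $N\oplus N^\perp$, equal to the form $H'$ on $N$ and to $\alpha\beta I$ on $N^\perp$. Then $\alpha^2I\prec H\prec\beta^2I$. By Lemma 4.2(ii), some admissible $g$ satisfies $(\Phi g)^\top\Phi g=H$, so the singular values of $\Phi g$ lie in $(\alpha,\beta)$. Lemma 4.3 and the covering argument from (i) complete the proof. ∎

## 5. Spectrum Assignment

The general theorem is reduced to two basic tasks: opening one spectral gap, and confining the spectrum to one interval.

### 5.1. Opening a Gap

**Proposition 5.1 (one gap).** *Let $\gamma\notin\Sigma_0$, and let $r$ be an integer with*

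$$m(\gamma,\infty)\le r\le n-m(-\infty,\gamma).$$

*Then $A-LC-\gamma I$ has a dichotomy of index $r$ for some gain $L$.*

*Proof.* Assume that $\gamma=0$, and take $\tau,\kappa$ from Lemma 3.3. All times below are sufficiently large. For a solution $x$ of (1.1), put

$$V_s(x)=|x(s+\tau)|^2-|x(s)|^2.$$

Inequality (3.1) states that $V_s-V_{s-\tau}\ge2|x(s)|^2-\kappa W_{[s-\tau,s+\tau]}$. Summation gives

$$V_{s+k\tau}-V_s\ \ge\ 2\sum_{i=1}^k|x(s+i\tau)|^2-2\kappa W_{[s,\,s+(k+1)\tau]}.\tag{5.1}$$

Let $R$ be a positive multiple of $\tau$, and put $\kappa'=2\kappa+R$. Define two quadratic forms in $x(t)$ by

$$\begin{aligned}
G_t^-&=V_{t-R}-\kappa'W_{[t-2R,t]}+|x(t)|^2,\\
G_t^+&=V_{t+R}+\kappa'W_{[t,t+2R]}-|x(t)|^2.
\end{aligned}$$

Applying (5.1) between $t-R$ and $t+R$ shows that $G_t^-\preceq G_t^+$.

*Step 1: inertia of the two forms.* If $R$ is large enough, then

$$\lambda_{r+1}(G_t^-)\le0\le\lambda_r(G_t^+)\qquad\text{for all large }t.\tag{5.2}$$

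To prove this, let $G_t^-(x)\ge0$. Combine (5.1) between $t-R$ and $t-\tau$ with $V_{t-\tau}\le|x(t)|^2$ to obtain

$$2\sum_{0<i<R/\tau}|x(t-i\tau)|^2+R\,W_{[t-2R,t]}(x)\le2|x(t)|^2.\tag{5.3}$$

Suppose that the first inequality in (5.2) fails at arbitrarily large times for arbitrarily large $R$. Then (5.3) holds on subspaces of dimension $r+1$. In the limit $R,t\to\infty$, these give $r+1$ independent solutions of a limit system that are bounded and invisible on $(-\infty,0]$. This contradicts Lemma 3.4(i), by which $\dim U_\omega(0)\le m(0,\infty)\le r$.

Similarly, let $G_t^+(x)\le0$. Combine (5.1) between $t$ and $t+R$ with $-V_t\le|x(t)|^2$ to obtain

$$2\sum_{0<i\le R/\tau}|x(t+i\tau)|^2+R\,W_{[t,t+2R]}(x)\le2|x(t)|^2.$$

Failure of the second inequality in (5.2) would thus give $\dim S_\omega(0)\ge n-r+1$ for some $\omega$. This contradicts $\dim S_\omega(0)\le m(-\infty,0)\le n-r$.

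*Step 2: interpolation.* Fix such an $R$, and put $T=2R$ and $t_j=jT$. Apply Lemma 4.1 to $G_{t_j}^\pm$ with $\varepsilon=\tfrac12$. The resulting matrices $H_j$ are bounded. Each has $r$ eigenvalues at least $\tfrac12$ and $n-r$ eigenvalues at most $-\tfrac12$.

Since $t_j+R=t_{j+1}-R$, every solution satisfies

$$\begin{aligned}
x(t_{j+1})^\top H_{j+1}x(t_{j+1})&\ge V_{t_j+R}-\kappa'W_{[t_j,t_{j+1}]}+\tfrac12|x(t_{j+1})|^2,\\
x(t_j)^\top H_jx(t_j)&\le V_{t_j+R}+\kappa'W_{[t_j,t_{j+1}]}-\tfrac12|x(t_j)|^2.
\end{aligned}$$

Subtraction gives (4.2), with constants $2\kappa'$ and $\tfrac12$. The claim follows from Proposition 4.4(i) and Lemma 2.1. ∎

### 5.2. Confinement to an Interval

**Proposition 5.2 (one interval).** *If $a<b$ are finite and $\Sigma_0\subset(a,b)$, then $\Sigma(A-LC)\subset(a,b)$ for some gain $L$.*

*Proof.* By Lemma 3.4, $U_\omega(b)=S_\omega(a)=\{0\}$ for all $\omega\in\Omega$.

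Suppose that, for arbitrarily large $T$, some nonzero solution of a limit system is invisible on $[0,T]$ and satisfies $|x(T)|\ge e^{bT}|x(0)|$. The samples of $|e^{-bt}x(t)|^2$ form a convex sequence by (3.1). Hence

$$e^{-bt}|x(t)|\le Ke^{-bT}|x(T)|,\qquad 0\le t\le T,$$

with $K$ independent of $T$. Shifting $T$ to the origin, normalizing and passing to the limit gives a nonzero element of some $U_\omega(b)$, a contradiction. In the same way, $S_\omega(a)=\{0\}$ excludes $|x(T)|\le e^{aT}|x(0)|$ for large $T$.

Proposition 4.4(ii) therefore applies with $\alpha=e^{aT}$ and $\beta=e^{bT}$. The closed loop has index $n$ at $a$ and index $0$ at $b$. ∎

### 5.3. The General Case

The reduced QR decomposition allows one part of the spectrum to be changed while the rest is kept.

**Lemma 5.3 (replacement).** *Let $a<b$ lie outside $\Sigma(A)$, and let $(a,b)$ have multiplicity $k\ge1$. There is a bounded continuous pair $(B_1,C_1)$ of order $k$ with the following properties.*

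(i) *Its function $m$ is at most that of $(A,C)$, and its unobservable spectrum lies in $\Sigma_0\cap(a,b)$.*

(ii) *For every gain $L_1$ for this pair, there is a gain $L$ such that $\Sigma(A-LC)$ is obtained from $\Sigma(A)$ by replacing the part in $(a,b)$ with $\Sigma(B_1-L_1C_1)$. Multiplicities add.*

*Proof.* Take a fundamental matrix whose first $k$ columns span the space in (D3). Its continuous QR decomposition gives an orthogonal Lyapunov transformation $Q=[\bar Q\ \ \bar Q_\perp]$; see [19]. This transformation makes the system block upper triangular, with diagonal blocks $B_1$ and $B_2$. By (D1)–(D3), the block $B_1$ carries the spectrum in $(a,b)$ and $B_2$ carries the rest.

Put $C_1=C\bar Q$ and $L=\bar QL_1$. The transformed closed loop has the coefficient

$$\begin{bmatrix}B_1-L_1C_1&*\\0&B_2\end{bmatrix},$$

so (ii) follows from (D2).

For (i), take a limit system of $(B_1,C_1)$. Along a subsequence, the shifts of $(A,\Gamma)$ converge weak\*, and those of the Lipschitz function $\bar Q$ converge locally uniformly to some $\bar Q_\omega$. The map $z\mapsto\bar Q_\omega z$ sends solutions to solutions and preserves norms and output energies. This proves the inequality for $m$. The inclusion follows from it and from Lemma 3.2(ii). ∎

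**Theorem 5.4 (spectrum assignment).** *Let $A$ and $C$ be bounded and continuous. Let $I_1,\dots,I_d$ be disjoint nonempty open intervals, and let $n_1,\dots,n_d$ be nonnegative integers with sum $n$. The following statements are equivalent.*

(i) *There is a gain $L$ such that $\Sigma(A-LC)\subset\bigcup_iI_i$ and each $I_i$ has multiplicity $n_i$.*

(ii) *It holds that $\Sigma_0\subset\bigcup_iI_i$ and $m(I_i)\le n_i$ for all $i$.*

*Proof.* Statement (i) implies (ii) by Lemma 3.2.

Assume (ii). Since $\Sigma_0$ is compact, the intervals can be shrunk to bounded ones. An interval with $n_i=0$ misses $\Sigma_0$ and can be dropped. Order the remaining intervals from right to left, and use induction on $d$. The case $d=1$ is Proposition 5.2.

For $d\ge2$, let $\gamma$ be the left endpoint of $I_1$. No endpoint of any $I_i$ belongs to $\Sigma_0$. Lemma 3.4(ii) and (iii) give

$$m(\gamma,\infty)\le n_1,\qquad m(-\infty,\gamma)\le n_2+\dots+n_d=n-n_1.$$

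Proposition 5.1 provides a gain that opens a gap at $\gamma$ with index $n_1$. By Lemma 3.2(i), neither this gain nor the following ones change $m$.

Apply Lemma 5.3 to the resulting closed loop and the interval $(\gamma,\infty)$. The reduced pair has order $n_1$ and its unobservable spectrum lies in $I_1$. By Proposition 5.2, the part of the spectrum above $\gamma$ can be replaced by a subset of $I_1$. The gap at $\gamma$ and its index are preserved.

Now apply Lemma 5.3 to the new closed loop and the interval $(-\infty,\gamma)$. The reduced pair has order $n-n_1$ and satisfies (ii) for $I_2,\dots,I_d$. By induction, the lower part of the spectrum can be replaced as required, without changing the part in $I_1$. The sum of the three gains proves (i). ∎

### 5.4. Exact Assignment

**Theorem 5.5 (free modes).** *Let $I_1,\dots,I_d$ be disjoint bounded open intervals covering $\Sigma_0$, with $d=0$ allowed. Suppose that*

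$$f=n-\sum_im(I_i)\ge0.$$

*For any compact intervals $K_1,\dots,K_f$, which may overlap or be points, there is a gain such that*

$$\Sigma(A-LC)=\Sigma'\cup K_1\cup\dots\cup K_f,\qquad \Sigma_0\subset\Sigma'\subset\bigcup_iI_i.$$

*The set $\Sigma'$ contributes multiplicity $m(I_i)$ in $I_i$, and each $K_l$ contributes multiplicity one.*

*Proof.* Choose $f$ auxiliary bounded open intervals whose closures are disjoint from each other and from all $I_i$ and $K_l$. Apply Theorem 5.4 with multiplicity $m(I_i)$ in $I_i$ and multiplicity one in each auxiliary interval. Let $\Sigma'$ be the part of the resulting spectrum in $\bigcup_iI_i$.

The auxiliary intervals are now treated one after another. For the $l$th one, Lemma 5.3 gives a pair $(b_1,C_1)$ of order one with empty unobservable spectrum. By Lemma 3.4(iii), none of its limit systems has identically zero output energy. Hence there are $T,\delta>0$ such that $\int_t^{t+T}|C_1|^2\ge\delta$ for all large $t$.

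Let $\phi\ge0$ be continuous on $[0,3T]$, equal to one on $[T,2T]$ and zero at the endpoints. On the window $[3jT,3(j+1)T]$, put

$$L_1(t)=\theta_j\,\phi(t-3jT)\,C_1(t)^\top.$$

With a bounded sequence $\theta_j$, the averages of $b_1-L_1C_1$ over all late windows can be made equal to any prescribed bounded sequence. Let them alternate between the endpoints of $K_l$, on runs of windows whose lengths tend to infinity. The Bohl interval is then exactly $K_l$. Lemma 5.3 replaces the auxiliary part of the spectrum with $K_l$ and leaves the other parts unchanged. ∎

**Corollary 5.6 (prescribed spectrum).** *Let $J_1,\dots,J_d$ be disjoint compact intervals, with positive multiplicities $n_i$ adding up to $n$. Consider the problem of finding a gain with $\Sigma(A-LC)=\bigcup_iJ_i$ and these multiplicities.*

(i) *It is necessary that $\Sigma_0\subset\bigcup_iJ_i$ and $m(J_i)\le n_i$ for all $i$.*

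(ii) *It is sufficient that $\Sigma_0\subset\bigcup_i\operatorname{int}J_i$ and $m(J_i)<n_i$ for all $i$.*

*Proof.* For (i), apply Lemma 3.2 to slightly larger open intervals. For (ii), apply Theorem 5.5 to the nonempty interiors, and use each $J_i$ exactly $n_i-m(J_i)$ times among the $K_l$. ∎

A uniformly completely observable system has no nonzero invisible limit solution, so $\Sigma_0=\emptyset$. Corollary 5.6 then gives arbitrary assignability, which is the dual of the sufficiency statement in [4].

### 5.5. Detectability and the Fixed Spectrum

**Corollary 5.7 (detectability).** *With the convention $\max\emptyset=-\infty$,*

$$\inf_L\ \max\Sigma(A-LC)=\max\Sigma_0.$$

*In particular, some gain makes (1.2) uniformly exponentially stable if and only if $\Sigma_0\subset(-\infty,0)$.*

*Proof.* Apply Theorem 5.4 to a single interval $(-\infty,b)$. ∎

**Corollary 5.8 (fixed spectrum).** *The set of rates that no gain can remove is*

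$$\bigcap_L\Sigma(A-LC)=\Sigma_0\ \cup\ \{\gamma\notin\Sigma_0:\ m(-\infty,\gamma)+m(\gamma,\infty)>n\}.$$

*Proof.* Apply Theorem 5.4 to the intervals $(-\infty,\gamma)$ and $(\gamma,\infty)$. ∎

**Remark 5.9 (state feedback).** The adjoint of $\dot x=(A+BK)x$ is the closed loop of the pair $(-A^\top,B^\top)$ with gain $K^\top$. Passing to the adjoint reflects the spectrum and preserves multiplicities. The results above therefore apply to state feedback for arbitrary bounded continuous pairs $(A,B)$.

## 6. Examples

Let $\sigma(t)=\sin\sqrt t$. If the coefficients are continuous functions of $\sigma(t)$, the limit systems are the time-invariant systems obtained by freezing $\sigma\in[-1,1]$. Thus $\Sigma_0$ and $m$ can be read off from unobservable eigenvalues.

**Example 6.1 (detectability without a dichotomy).** Consider $\dot x=\sigma x$, $y=(1+\sigma)x$. The spectrum is $[-1,1]$ and the system is not uniformly completely observable, so the condition of [19] fails. Here $\Sigma_0=\{-1\}$, and Corollary 5.7 gives detectability with optimal decay rate one.

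**Example 6.2 (fixed rates without unobservable modes).** Consider

$$\dot x_1=\sigma x_1,\qquad y_1=(\sigma^3-\sigma)x_1.\tag{6.1}$$

Then $\Sigma_0=\{-1,0,1\}$, and every interval meeting this set has $m=1$. By Corollary 5.8, the fixed spectrum is the whole interval $[-1,1]$.

**Example 6.3 (competing gaps).** Append the fully measured state $\dot x_2=0$, $y_2=x_2$ to (6.1). The function $m$ is unchanged, but now $n=2$, and the fixed spectrum shrinks to $\{-1,0,1\}$. By Theorem 5.4, the spectrum can be confined to any neighborhood of $[-1,0]\cup\{1\}$. It can also be confined to any neighborhood of $\{-1\}\cup[0,1]$. No gain opens gaps in both $(-1,0)$ and $(0,1)$, since that would require total multiplicity three. Hence the fixed spectrum cannot even be approached by closed-loop spectra.

**Example 6.4 (open intervals are needed).** Consider $\dot x=\sigma x$, $y=\sigma^2x$, for which $\Sigma_0=\{0\}$. The spectrum can be confined to $(-\varepsilon,\varepsilon)$ for every $\varepsilon>0$. However, let $|L|\le\bar\ell$ with $\bar\ell\ge1$. On the arbitrarily long intervals where $\sigma$ is close to $1/(2\bar\ell)$, one has

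$$\sigma-L\sigma^2\ge\sigma-\bar\ell\sigma^2\ge\frac1{8\bar\ell}.$$

No gain therefore confines the spectrum to $(-\infty,0]$. Theorem 5.4 does not extend to closed intervals, and the infimum in Corollary 5.7 need not be attained.

## 7. Conclusions and Outlook

For bounded continuous linear time-varying systems, a single counting function decides whether output injection can confine the dichotomy spectrum to prescribed open intervals with prescribed multiplicities. It also determines the optimal decay rate and the fixed spectrum, and every mode not needed for the unobservable spectrum can be assigned exactly.

Exact assignment is left open in the two borderline cases of Corollary 5.6, where an endpoint of the target belongs to $\Sigma_0$ or where $m(J_i)=n_i$. Explicit gain bounds also remain to be found. Another question is which of the achievable spectra can be reached by gains that use only past coefficients. This matters for nonlinear observers, whose coefficients are generated along the estimated trajectory.

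## Appendix A. Proof of Lemma 2.1

Let the hypothesis hold for $j\ge j_0$, and choose $\bar h>\eta$ with $\|H_j\|\le\bar h$. For a solution, put $x_j=x(jT)$ and $h_j=x_j^\top H_jx_j$. Then

$$h_{j+1}-h_j\ge\eta|x_j|^2\ge(\eta/\bar h)|h_j|.$$

Let $U$ be the $r$-dimensional space of solutions that start in the positive eigenspace of $H_{j_0}$. On $U$, one has $h_j\ge0$ and $h_{j+1}\ge(1+\eta/\bar h)h_j$. Since the $F_j$ are bounded, also $h_{j+1}\ge\eta|x_j|^2\ge c|x_{j+1}|^2$ for some $c>0$. Thus $h_j$ is comparable to $|x_j|^2$ for $j>j_0$, and the solutions in $U$ grow uniformly exponentially.

For each $k$, the solutions with $x_k$ in the negative eigenspace of $H_k$ form a space of dimension $n-r$ on which $h_j\le0$ for $j_0\le j\le k$. Let $S$ be a limit of these spaces as $k\to\infty$. On $S$, one has $h_j\le0$ for all $j\ge j_0$. Therefore $-h_j\ge\eta|x_j|^2$ and $-h_{j+1}\le(1-\eta/\bar h)(-h_j)$, so these solutions decay uniformly exponentially.

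For $j>j_0$, the form $H_j$ is at least $c$ on unit vectors of $U$ and at most $-\eta$ on unit vectors of $S$. Since $H_j$ is bounded, the angle between the two spaces is bounded away from zero. The associated projections are thus bounded. Boundedness of the coefficients extends the dichotomy from the sampling times to the half-line. ∎
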